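# Exact rates and resonance in the almost sure stability of randomly switched time-varying systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear time-varying systems switched by a finite irreducible semi-Markov signal with finite mean sojourn times. Liu, He and Jiang gave a sufficient stability condition in terms of the rates and jump factors of indefinite multiple Lyapunov functions. We replace it by a weaker condition that is necessary and sufficient for all systems with these data to be almost surely stable, with a random overshoot that is tight uniformly in the initial time. Necessity refers to a class that allows state resets, which are not needed when the jump factors equal one. We then determine the signals for which the test reduces to the stationary average of the rates. They are exactly the nonresonant signals, whose switching instants do not reveal whether the new mode lies in a fixed nonempty proper set of modes. Every resonant signal destabilizes some family of uniformly exponentially stable scalar subsystems. For nonresonant signals and a fixed initial time, we also prove a criterion for rates of arbitrary growth.

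## I. Introduction

A randomly switched system is driven by one of several vector fields, selected by a random process. When the vector fields depend on time, stability depends both on how long each mode is active and on when it is active. This paper studies the second effect for almost sure stability, the notion that describes individual trajectories.

For constant Lyapunov rates the theory is well developed. Criteria based on multiple Lyapunov functions are given in [2], [3], [4], and Lyapunov exponents of linear systems are analyzed in [5]. Liu and Wen [6] give nonconservative criteria for semi-Markovian impulsive systems. For time-varying subsystems one uses indefinite multiple Lyapunov functions (iMLFs), which satisfy
$$\dot V_i(t,x)\le\lambda_i(t)V_i(t,x)\tag{1}$$
with rates $\lambda_i$ of either sign. Such inequalities go back to Krasovskii [7]. Following Zhou [8], $\lambda$ is a *uniformly stable function* (USF) if $\int_s^t\lambda\le C-a(t-s)$ for some $a,C>0$ and all $t\ge s\ge0$. Wu et al. [3] impose a bound of this kind along the switching path. For periodic coefficients, Branicki and Uda [9] use a sufficient condition of M-matrix type to prove ergodicity.

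The closest work is that of Liu, He and Jiang [1]. They call $\lambda_i$ a *mean uniformly stable function* (MUSF) if
$$\int_s^{s+u}\lambda_i(y)\,dy\le\varphi_i(u),\qquad s,u\ge0,\tag{2}$$
where $\varphi_i$ is continuous and $\mathbb E\varphi_i(S_i)<\infty$ for the sojourn time $S_i$. Their main theorem deduces almost sure stability from
$$\Gamma:=\sum_i\frac{\pi_i}{m_i}\mathbb E\varphi_i(S_i)+\kappa<0,\qquad \kappa:=\sum_{i,j}\frac{\pi_i}{m_i}p_{ij}\ln\mu_{ij}.\tag{3}$$
Here $\pi_i$, $m_i$ and $p_{ij}$ are the stationary probabilities, mean sojourn times and transition probabilities, and $\mu_{ij}$ bounds the jump of the Lyapunov function.

Condition (3) charges each sojourn as if it began at the worst moment. Reducing this conservatism, and treating time-varying families with no stable member, are left open in [1]. The natural candidate for a sharp test is the averaged rate
$$\bar\lambda(t)=\sum_i\pi_i\lambda_i(t)+\kappa.\tag{4}$$
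The ergodic theorem does not justify this candidate, and for some signals it gives the wrong answer. Our contributions, all for finite irreducible signals with finite mean sojourn times, are as follows.

- Theorem 1 shows that the data $(\lambda_i,\mu_{ij})$ guarantee uniform almost sure stability if and only if the rates are MUSFs and an explicit exponent $\gamma\le\Gamma$ is negative. The supremum of the guaranteed decay rates is $-\gamma$. State resets are allowed in the class of systems.
- Theorem 2 shows that, for nonresonant signals and MUSF rates, $\gamma<0$ holds exactly when $\bar\lambda$ is a USF. For every resonant signal this equivalence fails for some rates. Markov signals are nonresonant, as are all signals in which some sojourn law has an absolutely continuous part.
- Theorem 3 removes the MUSF hypothesis for nonresonant signals and a fixed initial time.

The uniformity in [1] is stated with deterministic constants. That form does not follow from (3), as Remark 1 shows, so we use a random constant and control its distribution uniformly.

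Section II gives the model and basic facts. Section III contains the theorems and proofs, and Section IV gives examples.

*Notations:* $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual classes of comparison functions, and $z^+=\max\{z,0\}$. For measures, $*$ is convolution, $\ll$ is absolute continuity, $\|\cdot\|$ is the total variation norm, and $\delta_0$ is the unit mass at $0$. The variation of a function on $[0,T]$ is $\operatorname{Var}_{[0,T]}$.

## II. Model formulation and preliminaries

**Definition 1.** A *semi-Markov signal* on a finite set $\mathbb S$ is given by $r(u)=r_k$ for $\tau_k\le u<\tau_{k+1}$, where $\tau_0=0$, $S(k)=\tau_{k+1}-\tau_k$, and
$$\mathbb P[r_{k+1}=j,\ S(k)\in du\mid r_0,\tau_0,\dots,r_k,\tau_k]=p_{r_kj}F_{r_kj}(du).$$
Throughout, $(p_{ij})$ is irreducible, the $F_{ij}$ are probability laws on $(0,\infty)$, and $F_i=\sum_jp_{ij}F_{ij}$ has finite mean $m_i$. The variable $S_i$ has law $F_i$, and $\mathbb P_j$ denotes probability given $r_0=j$.

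For $t_0\ge0$ and $t_k=t_0+\tau_k$, consider
$$\dot x(t)=f_{r(t-t_0)}(t,x(t)),\qquad x(t_k)=g_{r_{k-1}r_k}(t_k,x(t_k^-))\quad(k\ge1),\qquad x(t_0)=\phi\in\mathbb R^n.\tag{5}$$
Each $f_i$ vanishes at $x=0$, is measurable in $t$, and is locally Lipschitz in $x$ with a locally integrable constant. The model of [1] is the case $g_{ij}(t,x)=x$.

Put $N(t)=\max\{k:\tau_k\le t\}$, and let $\theta_t=\tau_{N(t)+1}$ be the first switching instant after $t$. Let $\pi_i=\bar\pi_im_i/\sum_l\bar\pi_lm_l$, where $\bar\pi$ is stationary for $(p_{ij})$. Define
$$\Pi_{ji}(t)=\mathbb P_j[r(t)=i],\qquad U_{ji}(du)=\sum_{k\ge0}\mathbb P_j[r_k=i,\ \tau_k\in du].$$
Let $B_{ji}$ be the $\mathbb P_j$-law of the first $\tau_k$ with $k\ge1$ and $r_k=i$. The Markov property gives
$$U_{ii}=\sum_{n\ge0}B_{ii}^{*n},\qquad B_{ij}*U_{jl}\le U_{il},\qquad U_{ij}*B_{jl}\ll U_{il}.\tag{6}$$
Fix $h\in(0,1]$ with $\mathbb P[S_i>2h]\ge1/2$ for all $i$.

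**Lemma 1.** The following hold under every $\mathbb P_j$.

1. $\mathbb E_jN(t)^2\le C(1+t)^2$.
2. For Borel functions with $|z_{il}(u)|\le C(1+u)$,
$$\frac1t\sum_{k<N(t)}z_{r_kr_{k+1}}(S(k))\to\sum_{i,l}\frac{\pi_i}{m_i}p_{il}\int z_{il}\,dF_{il}\quad\text{a.s. and in }L^1.$$
3. $S(N(t))$ is integrable, and $S(N(t))/t\to0$ a.s. and in $L^1$.
4. $B_{ii}$ has mean $m_i/\pi_i$, and $T^{-1}\int_0^T\Pi_{ji}\to\pi_i$.
5. One of two cases occurs. In the *lattice case*, all $\tau_k$ lie a.s. in a deterministic set with finitely many points in each bounded interval. In the *nonlattice case*, there are $T_0,p>0$ such that, for all $i,j$ and $u\ge T_0$, a single sojourn in mode $i$ covers $[u,u+h]$ with $\mathbb P_j$-probability at least $p$.

*Proof.* The count $N(t)$ is stochastically dominated by a sum of $\lfloor t/(2h)\rfloor+1$ independent geometric variables, which gives item 1. The almost sure limits and the mean return time are classical [10]. The sum in item 2 is bounded in absolute value by $C(t+N(t))$, so the convergence also holds in $L^1$. For item 3 use
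$$\mathbb E_jS(N(t))\le\varepsilon t+(1+\mathbb E_jN(t))\max_i\mathbb E[S_i;S_i>\varepsilon t].$$
Items 2 and 3 give the limit in item 4.

Suppose some $B_{ii}$ is concentrated on $d\mathbb Z$ with $d>0$. By (6), so is $B_{ij}*U_{jl}*B_{li}$. Each $U_{jl}$ is then concentrated on one coset of $d\mathbb Z$, and the lattice case holds.

Otherwise Blackwell's theorem [10] gives $U_{ji}((u-h,u])\to h\pi_i/m_i$. At most one sojourn longer than $2h$ can begin in $(u-h,u]$, and it covers $[u,u+h]$. The probability of such a sojourn in mode $i$ is at least $\frac12U_{ji}((u-h,u])$. ∎

**Definition 2.** System (5) is

1. *uniformly almost surely stable* (UASS) if there are $\alpha_1,\alpha_2\in\mathcal K_\infty$, $a>0$ and random variables $M_{t_0}$ such that, for every $t_0$ and $j$, $\mathbb P_j$-a.s.,
$$\alpha_1(|x(t)|)\le e^{M_{t_0}-a(t-t_0)}\alpha_2(|\phi|)\quad\text{for all }t\ge t_0\text{ and all }\phi,\tag{7}$$
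and $\sup_{t_0,j}\mathbb P_j[M_{t_0}>z]\to0$ as $z\to\infty$;
2. *globally uniformly asymptotically stable (GUAS) in probability* if for every $\eta>0$ there is $\psi\in\mathcal{KL}$ such that, for all $t_0,j,\phi$,
$$\mathbb P_j\big[|x(t)|\le\psi(|\phi|,t-t_0)\text{ for all }t\ge t_0\big]\ge1-\eta.$$

The first property implies the second. It also gives Lyapunov stability and global attractivity along almost every switching path.

**Remark 1.** Definition 2 of [1] asks for a deterministic $\delta$ such that $|\phi|<\delta$ implies $\sup_t|x(t)|<\varepsilon$ with probability one. Let $\dot x=x/2$ and $\dot x=-3x/2$ alternate with exponential sojourns of mean one. With $V_i=x^2$ we get $\Gamma=-1$. However, the first sojourn is unbounded, so $\mathbb P_1[\sup_t|x(t)|\ge1]>0$ for every $\phi\ne0$. The constant $M$ in the proof of [1, Theorem 2] must therefore be read as a random variable. Definition 2 above keeps that conclusion and adds uniform control of its law.

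## III. Main results

### A. An illustrative example

Let two modes alternate with mean sojourn time one, and take
$$\dot x=\tfrac12\lambda_r(t)x,\qquad\lambda_1(t)=-1+c\sin\pi t,\qquad\lambda_2(t)=-1-c\sin\pi t,\qquad c>0.\tag{8}$$
With $V_i=x^2$ we have $\bar\lambda\equiv-1$.

Suppose each sojourn lasts exactly one time unit, and start in mode 1 at time 0. The active rate is then $-1+c|\sin\pi t|$, so solutions diverge for $c>\pi/2$. Here each switching instant identifies the mode being entered.

Now let the sojourns be uniform on $[1-\varepsilon,1+\varepsilon]$. For $c>\pi/2$ and small $\varepsilon$, condition (3) fails for these $V_i$. Nevertheless, Theorem 2 will show that the system is UASS for every $c$ and every $\varepsilon\in(0,1)$. An exact criterion must distinguish these two signals.

### B. Indefinite multiple Lyapunov functions and their exponents

**Assumption 1.** There are $C^1$ functions $V_i$, functions $\alpha_1,\alpha_2\in\mathcal K_\infty$, locally integrable $\lambda_i:[0,\infty)\to\mathbb R$ and constants $\mu_{ij}>0$ such that

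- (A.1) $\alpha_1(|x|)\le V_i(t,x)\le\alpha_2(|x|)$;
- (A.2) $\partial_tV_i+\partial_xV_i\,f_i\le\lambda_i(t)V_i$ for almost all $t$ and all $x$;
- (A.3) $V_j(t,g_{ij}(t,x))\le\mu_{ij}V_i(t,x)$ whenever $p_{ij}>0$.

We index $\mu_{ij}$ by the transition from $i$ to $j$, as (3) requires. Any data $(\lambda_i,\mu_{ij})$ are realized, with $V_i=x^2$, by the scalar *comparison system*
$$f_i(t,x)=\tfrac12\lambda_i(t)x,\qquad g_{ij}(t,x)=\sqrt{\mu_{ij}}\,x.\tag{9}$$
This system has no resets when all $\mu_{ij}=1$. For $s\ge0$ put
$$Y_s(t)=\int_0^t\lambda_{r(u)}(s+u)\,du+\sum_{k=1}^{N(t)}\ln\mu_{r_{k-1}r_k}.$$
Integrating (A.2) over successive sojourns, as in [1], shows that solutions are global and that
$$V_{r(t)}(t_0+t,x(t_0+t))\le e^{Y_{t_0}(t)}V_{r_0}(t_0,\phi).\tag{10}$$
Equality holds for (9).

We will often use the *restart property*. Given the history up to $\tau_k$, where $k$ may be a stopping index, the process $Y_s(\tau_k+\cdot)-Y_s(\tau_k)$ has the law of $Y_{s+\tau_k}$ under $\mathbb P_{r_k}$.

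We require (2) for all $u\ge0$, so that it also covers unfinished sojourns. The rates are then MUSFs if and only if, for some $b>0$,
$$\int_s^{s+u}\lambda_i\le b(1+u)\qquad(s,u\ge0,\ i\in\mathbb S).\tag{11}$$
Indeed, (11) follows from (2) by cutting $[s,s+u]$ into pieces of length at most one. Conversely, one can take $\varphi_i(u)=b(1+u)$. No lower bound on the rates is involved.

We always take $b\ge\max|\ln\mu_{ij}|$. Then (11) gives, for $0\le v\le t$,
$$Y_s(t)-Y_s(v)\le b\big(1+t-v+2N(t)-2N(v)\big),\qquad Y_s(t)\le\Xi(t):=2b(1+t+N(t)).\tag{12}$$

**Definition 3.** For MUSF rates, define exponents in $[-\infty,\infty)$ by
$$\gamma=\kappa+\limsup_{T\to\infty}\frac1T\sup_{s\ge0,\,j}\int_0^T\sum_i\Pi_{ji}(u)\lambda_i(s+u)\,du,\qquad\beta=\limsup_{T\to\infty}\frac1T\sup_{s\ge0}\int_s^{s+T}\bar\lambda.$$

Thus $\beta$ is the upper Bohl exponent of $\bar\lambda$, and $\beta<0$ exactly when $\bar\lambda$ is a USF. By Fubini's theorem and Lemma 1,
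$$\gamma=\limsup_{T\to\infty}T^{-1}\sup_{s,j}\mathbb E_jY_s(T).\tag{13}$$

**Lemma 2.** For MUSF rates, $\beta\le\gamma\le\Gamma$.

*Proof.* The function $\varphi_i^L(u)=\max\{\min\{\varphi_i(u),b(1+u)\},-L\}$ also satisfies (2). Hence
$$Y_s(t)\le\sum_{k<N(t)}\big(\varphi^L_{r_k}(S(k))+\ln\mu_{r_kr_{k+1}}\big)+b\big(1+S(N(t))\big).$$
Apply Lemma 1 and (13), then let $L\to\infty$. This gives $\gamma\le\Gamma$.

Let $Q(T)$ be the supremum in the definition of $\gamma$. Fix $j$ and $\varepsilon>0$. Take $T$ so large that $\pi_i^T:=T^{-1}\int_0^T\Pi_{ji}\le(1+\varepsilon)\pi_i$ for all $i$. Put $d_i=\int_s^{s+L+T}\lambda_i$ and $d=b(1+L+T)$, so that $d_i\le d$.

By (11), $\int_{s+u}^{s+u+L}\lambda_i\ge d_i-b(2+T)$ for $0\le u\le T$. Integrating over initial times in $[s,s+L]$ therefore gives
$$\frac{LQ(T)}T\ge d-\sum_i\pi_i^T(d-d_i)-b(2+T)\ge(1+\varepsilon)\sum_i\pi_id_i-\varepsilon d-b(2+T).$$
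Take the supremum over $s$, divide by $L$ and let $L\to\infty$. We obtain $Q(T)/T\ge(1+\varepsilon)(\beta-\kappa)-\varepsilon b$. Hence $\gamma\ge\beta$. ∎

### C. Almost sure stability of time-varying systems with semi-Markov switching

**Theorem 1.** For any signal in Definition 1, any locally integrable rates $\lambda_i$ and any $\mu_{ij}>0$, the following are equivalent.

- (a) All $\lambda_i$ are MUSFs and $\gamma<0$.
- (b) Every system (5) that satisfies Assumption 1 with these data is UASS.
- (c) The comparison system (9) is GUAS in probability.

In this case (7) holds, with the functions in (A.1) and uniformly tight $M_{t_0}$, for every $0<a<-\gamma$. For (9) with $\alpha_1(z)=\alpha_2(z)=z^2$, this fails for every $a>-\gamma$.

By Lemma 2, condition (3) implies (a).

Since (11) is one-sided, a negative mean in (13) might be caused by very large decreases of very small probability. The next lemma excludes this.

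**Lemma 3.** Under (a), there are $T,K,c>0$ such that $\mathbb E_j\max\{Y_s(\theta_T),-K\}\le-c$ for all $s$ and $j$.

*Proof.* By (12) and (13), there are $a,C_0>0$ with $\mathbb E_jY_s(t)\le C_0-3at$ for all $s,j,t$. Write $\xi(T)=\max_j\mathbb E_j\Xi(T)$. We claim that for every large $T$ there is $K$ such that
$$\mathbb E_j\max\{Y_s(T),-K\}\le-2aT\quad\text{for all }s,j.\tag{14}$$
The lemma follows from (14), because $Y_s(\theta_T)\le Y_s(T)+b(3+\theta_T-T)$ and $\mathbb E_j(\theta_T-T)=o(T)$.

*Lattice case.* Take $T\ge C_0/a$. There are finitely many switching histories on $[0,T]$ of positive probability, and each has probability at least some $p_T>0$. Put $K=(\xi(T)+2aT)/p_T$.

If $Y_s(T)\ge-K$ on all of these histories, the truncation has no effect and (14) holds. Otherwise the left side of (14) is at most $\xi(T)-p_TK=-2aT$.

*Nonlattice case.* Let $T_0,p$ be as in Lemma 1. Restarting at $\theta=\theta_{T_0}$ gives, for $T\ge T_0$,
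$$\mathbb E_j[Y_s(T)-Y_s(T_0)]\le\mathbb E_j\big[b(3+\theta)+C_0-3a(T-\theta)^+\big]\le C_1-3aT,\tag{15}$$
where $C_1$ does not depend on $s,j,T$. Take $T\ge T_0+1$ with $aT\ge C_1+\xi(T_0)+1$, and put $D=(\xi(T)+2aT)/p$.

Suppose that $\int_{s+u}^{s+u+h}\lambda_i\le-D$ for some $i$ and some $u\in[T_0,T-h]$. With probability at least $p$, one sojourn in mode $i$ covers $[u,u+h]$. On that event, (12) gives $Y_s(T)\le\Xi(T)-D$. For any $K\ge D$, the left side of (14) is then at most $\xi(T)-pD=-2aT$.

Suppose instead that no such $i,u$ exist. By (11), each $\lambda_i$ has integral at least $-D-4b$ over every subinterval of $[s+T_0,s+T]$ of length at most $h$. Thus
$$Z:=Y_s(T)-Y_s(T_0)\ge-(D+5b)\big(N(T)+1+T/h\big).$$
This lower bound is integrable and independent of $s$. We can therefore choose one $K\ge D$ such that $\mathbb E_j(-Z-K)^+\le1$ for all such $s$ and all $j$. Finally,
$$\max\{Y_s(T),-K\}\le\Xi(T_0)+Z+(-Z-K)^+,$$
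and (15) yields (14). ∎

*Proof of Theorem 1.* For a given $T>0$, define $\sigma_0=0$ and $\sigma_{q+1}=\theta_{\sigma_q+T}$. Let $\mathcal H_q$ be the history up to $\sigma_q$.

*(a) implies (b).* Adding $a$ to every rate adds $at$ to $Y_s(t)$ and $a$ to $\gamma$. By (10), it therefore suffices to show that (a) makes $\sup_tY_s(t)$ tight, uniformly in $s$ and $j$. This also gives every rate $0<a<-\gamma$.

Take $T,K,c$ from Lemma 3 and put
$$Z_q=Y_s(\sigma_{q+1})-Y_s(\sigma_q),\qquad\Xi_q=2b\big(1+\sigma_{q+1}-\sigma_q+N(\sigma_{q+1})-N(\sigma_q)\big).$$
Choose $L>0$ with $\sum_l\mathbb E_l[\Xi(\theta_T);\Xi(\theta_T)>L]<c/2$. Let $W_q=\min\{\max\{Z_q,-K\},L\}$. For $\sigma_n\le t<\sigma_{n+1}$, (12) gives
$$Y_s(t)\le L+\sum_{q<n}\Big(W_q+\frac c2\Big)+\Big[\sum_{q\le n}\Xi_q1_{\{\Xi_q>L\}}-\frac{cn}2\Big].\tag{16}$$

The blocks that begin in a given mode can be read successively from an i.i.d. sequence. By the strong law and the choice of $L$, the bracket in (16) has an a.s. finite supremum over $n$. This supremum does not depend on $s$.

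For the other sum, the restart property gives $\mathbb E_j[W_q+c/2\mid\mathcal H_q]\le-c/2$. Also $|W_q+c/2|\le J:=K+L+c$. Put $\zeta=c/(2J^2)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the process $\exp\big(\zeta\sum_{q<n}(W_q+c/2)\big)$ is a supermartingale. Hence
$$\mathbb P_j\Big[\sup_n\sum_{q<n}(W_q+c/2)>z\Big]\le e^{-\zeta z}$$
for all $s$ and $j$. Uniform tightness follows from (16).

*(b) implies (c).* System (9) satisfies Assumption 1.

*(c) implies (a).* Take $\phi=1$ in (9), so that $x(s+t)^2=e^{Y_s(t)}$. By (c), there are $T>0$ and, for each $\eta>0$, a constant $C_\eta>0$ such that, for all $s$ and $j$,
$$\mathbb P_j\Big[\sup_{t\ge0}Y_s(t)>C_\eta\Big]\le\eta,\qquad\mathbb P_j\Big[\sup_{t\ge T}Y_s(t)\le-1\Big]\ge\frac12.\tag{17}$$
Under $\mathbb P_i$, the events $\{\tau_1>2h\}$ and $\{\sup_tY_s(t)\le C_{1/4}\}$ intersect. Thus $\int_s^{s+u}\lambda_i\le C_{1/4}$ for all $s$ and all $u\le h$. This proves (11).

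Call $q$ *good* if $Y_s(\sigma_q+t)\le Y_s(\sigma_q)-1$ for all $t\ge T$. By (17), this has conditional probability at least $1/2$ given $\mathcal H_q$. For $L>T$, let $n_L$ count the indices with $\sigma_q\le L-T$, and let $n_L'$ count the good ones among them.

Put $\bar\theta=\max_l\mathbb E_l\theta_T$. Conditioning on $\mathcal H_q$ term by term gives
$$\mathbb E_jn_L'\ge\tfrac12\mathbb E_jn_L,\qquad L-T\le\mathbb E_j\sigma_{n_L}\le\bar\theta\,\mathbb E_jn_L.$$
The value of $Y_s$ falls by at least one between consecutive good indices. It falls by at least one more between the last counted good index and time $L$. Therefore
$$Y_s(L)\le\sup_{t\le L}Y_s(t)-n_L'.$$
By (12), (17), Lemma 1 and the Cauchy–Schwarz inequality, the supremum has mean at most $C_\eta+C\sqrt\eta\,(1+L)$, with $C$ independent of $\eta,s,j,L$. Now (13) gives $\gamma\le C\sqrt\eta-1/(2\bar\theta)$. Letting $\eta\to0$ proves $\gamma<0$.

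*Optimality of the rate.* Suppose (9) admits a rate $a>-\gamma$, and choose $a'\in(-\gamma,a)$. The comparison system with rates $\lambda_i+a'$ is then UASS. The equivalence just proved gives $\gamma+a'<0$, a contradiction. ∎

**Remark 2.** If (a) holds and $V_i\ge c|x|^p$ with $c,p>0$, then (10) gives $\limsup t^{-1}\ln|x(t)|\le\gamma/p$ a.s. The upper bound in (A.1) is not needed for this, so [1, Theorem 3] is improved as well. The count of good indices is a nonstationary version of an idea behind Kesten's lemma on stationary sums [11].

### D. Resonance and the averaged criterion

By Lemma 2 and Theorem 1, the data can guarantee uniform stability only if $\bar\lambda$ is a USF. We now find the signals for which this is also sufficient.

**Definition 4.** The signal is *resonant* if there are a mode $j$, a nonempty proper subset $A\subset\mathbb S$ and a Borel set $E\subset[0,\infty)$ such that, $\mathbb P_j$-a.s.,
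$$r_k\in A\iff\tau_k\in E\qquad\text{for all }k\ge0.$$

Call modes $k,l$ *linked* if $U_{jk}$ and $U_{jl}$ are not mutually singular. This does not depend on $j$. Indeed, if a nonzero measure $\rho$ lies below both, then $B_{ij}*\rho$ lies below $U_{ik}$ and $U_{il}$ by (6).

Resonance says that $\sum_{k\in A}U_{jk}$ and $\sum_{k\notin A}U_{jk}$ are mutually singular. Hence *the signal is nonresonant exactly when the graph of linked modes is connected*.

**Lemma 4.** Each of the following implies nonresonance.

1. Some $F_{ij}$ with $p_{ij}>0$ has a nonzero absolutely continuous part.
2. $F_{ij}=F_i$ for all $i,j$, and the graph that joins $k,l$ whenever $p_{ik}p_{il}>0$ for some $i$ is connected.

*Proof.* In case 1, $B_{ii}$ dominates a nonzero bounded density $f$. The function $f*f$ is continuous and positive on an interval, so $\sum_{n\ge1}f^{*2n}$ is positive on a half-line. By (6), Lebesgue measure on some half-line is absolutely continuous with respect to every $U_{il}$. All modes are therefore linked.

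In case 2, $U_{ik}\ge p_{ik}F_i$, so modes with a common predecessor are linked. ∎

**Theorem 2.** Let the signal be as in Definition 1.

1. If it is nonresonant, then $\gamma=\beta$ for all MUSF rates and all $\mu_{ij}>0$. The statements of Theorem 1 then hold if and only if all $\lambda_i$ are MUSFs and $\bar\lambda$ is a USF.
2. If it is resonant, there are smooth rates and a constant $C$ such that, with $\mu_{ij}\equiv1$,
$$\bar\lambda\equiv-1,\qquad\int_s^t\lambda_i\le C-(t-s)\quad(t\ge s\ge0,\ i\in\mathbb S).$$
Yet for $t_0=0$ and some initial mode, every nonzero solution of (9) diverges exponentially almost surely.

Part 1 rests on a renewal theorem in total variation. The classical theorems of this type assume spread-out laws [10], [12]. The averaged form below also covers singular laws. Its first step is the binomial argument familiar from Choquet–Deny theorems and zero–two laws [13], [14]. A related nonsingularity condition characterizes exact coupling of random walks [15].

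**Lemma 5.** For a nonresonant signal and all $i,j$,
$$\operatorname{Var}_{[0,T]}\Pi_{ji}+\int_0^T|\Pi_{ji}(u)-\pi_i|\,du=o(T).\tag{18}$$
Consequently there is a nondecreasing function $e(t)=o(t)$ with the following property. If every $\lambda_i$ has integral at most $w$ in absolute value over each subinterval of $[s,s+t]$ of length at most one, then for every $j$
$$\Big|\int_0^t\sum_i(\Pi_{ji}(u)-\pi_i)\lambda_i(s+u)\,du\Big|\le w\,e(t).\tag{19}$$

*Proof.* Fix $i$, and write $G=B_{ii}$ and $U=U_{ii}$. In the convolution algebra of finite signed measures on $[0,\infty)$, let
$$\mathcal I=\{\nu:\ |U*\nu|([0,T])=o(T)\}.$$
We have $U([0,T])\le C(1+T)$ and $|U*\nu*\nu'|([0,T])\le\|\nu'\|\,|U*\nu|([0,T])$. Thus $\mathcal I$ is a norm-closed ideal. Write $\nu\equiv\nu'$ if $\nu-\nu'\in\mathcal I$. Since $U*(\delta_0-G)=\delta_0$, we have $G\equiv\delta_0$.

*Step 1: every probability measure $\rho\ll U$ satisfies $\rho\equiv\delta_0$.* The probability measure $H=\sum_{n\ge0}2^{-n-1}G^{*n}$ has the same null sets as $U$, and $H\equiv\delta_0$. Since $\mathcal I$ is closed, we may assume that $d\rho/dH$ is bounded. Then $H=\alpha\rho+(1-\alpha)\rho'$ for some $\alpha\in(0,1)$ and some probability measure $\rho'$.

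Let $b_n(k)=\binom nk\alpha^k(1-\alpha)^{n-k}$, with value zero outside $0\le k\le n$. Then
$$\rho-\rho'\equiv(\rho-\rho')*H^{*n}=\sum_{k=0}^{n+1}\big(b_n(k-1)-b_n(k)\big)\,\rho^{*k}*(\rho')^{*(n+1-k)}.$$
Because $b_n$ is unimodal, the right side has norm at most $2\max_kb_n(k)$, which tends to zero. So $\rho\equiv\rho'$, and hence $\rho\equiv H\equiv\delta_0$.

*Step 2: $F_i\equiv\delta_0$.* Let $\rho,\rho'\ll U_{ik}$ be probability measures. By (6) and Step 1, $\rho*B_{ki}\equiv\delta_0\equiv\rho'*B_{ki}$. Therefore
$$\rho\equiv\rho*\rho'*B_{ki}\equiv\rho'.$$
Thus all probability measures $\rho\ll U_{ik}$ lie in one class modulo $\mathcal I$, which depends only on $k$. Linked modes have the same class. The graph is connected and mode $i$ has the class of $\delta_0$, so every mode has this class. Since $F_{ik}\ll U_{ik}$ when $p_{ik}>0$, we get $F_i\equiv\delta_0$.

*Step 3: integrated tails.* Let $F\equiv\delta_0$ be a law on $(0,\infty)$ with finite mean $m$. Put $\widehat F(du)=F((u,\infty))\,du$. Then
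$$\widehat{F^{*n}}=\widehat F*\sum_{k<n}F^{*k}\equiv n\widehat F.$$
Let $\omega_L$ be the uniform law on $[0,L]$, let $n=\lceil L/m\rceil$, and let $\Sigma_n$ have law $F^{*n}$. By the law of large numbers in $L^1$,
$$\|\widehat{F^{*n}}-L\omega_L\|=\mathbb E|\Sigma_n-L|=o(L).$$
So the distance from $\widehat F/m-\omega_L$ to $\mathcal I$ tends to zero. Apply this to $F_i$ and to $G$, and subtract. Since $G$ has mean $m_i/\pi_i$, we obtain $\widehat F_i\equiv\pi_i\widehat G$.

*Step 4: conclusion.* Decomposing at the last entrance to mode $i$ gives
$$\Pi_{ii}(t)=\big(U*(\delta_0-F_i)\big)([0,t]),\qquad(U*\widehat F_i)(du)=\Pi_{ii}(u)\,du,\qquad(U*\widehat G)(du)=du.$$
Steps 2 and 3 now prove (18) for $j=i$.

For $j\ne i$ we have $\Pi_{ji}(t)=\int_{[0,t]}\Pi_{ii}(t-u)\,B_{ji}(du)$. The left side of (18) therefore exceeds its value for $j=i$ by at most $1+\int_0^TB_{ji}((u,\infty))\,du=o(T)$.

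Finally, put $z_{ji}=\Pi_{ji}-\pi_i$. On $[n,n+1]\cap[0,t]$, integration by parts bounds $|\int z_{ji}(u)\lambda_i(s+u)\,du|$ by
$$w\Big(\int_n^{n+1}|z_{ji}|+2\operatorname{Var}_{[n,n+1]}z_{ji}\Big).$$
So (19) holds with $e(t)=\sum_{i,j}\big(\int_0^{t+1}|z_{ji}|+2\operatorname{Var}_{[0,t+1]}z_{ji}\big)$. ∎

*Proof of Theorem 2.* *Part 1.* Suppose first that the integrals of the rates over intervals of length at most one are bounded in absolute value. Then (19) gives $\gamma=\beta$. We reduce the general case to this one by Skorokhod reflection.

Fix $K>0$. On each interval $[n,n+1]$ with integer $n\ge0$, put $\Lambda_i(u)=\int_n^u\lambda_i$ and
$$\Lambda_i^K(u)=\Lambda_i(u)+\max_{n\le v\le u}(-K-\Lambda_i(v))^+=\max\Big\{\Lambda_i(u),\,-K+\max_{n\le v\le u}\int_v^u\lambda_i\Big\}.$$
This function is absolutely continuous, and its derivative $\lambda_i^K$ satisfies $\lambda_i^K\ge\lambda_i$ almost everywhere. By (11), $-K\le\Lambda_i^K\le2b$. The first case therefore applies to $\lambda^K$, and its exponents satisfy $\gamma\le\gamma^K=\beta^K$. Moreover, on each such interval either $\Lambda_i^K=\Lambda_i$, or $\Lambda_i^K(n+1)\le2b-K$.

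Let $a>\beta$, and choose an integer $T\ge1$ with $\int_s^{s+T}\bar\lambda\le aT$ for all $s$. Consider a window $[n,n+T]$. If no rate is changed there, the new averaged rate has integral at most $aT$. If some rate is changed, that integral is at most $(\kappa+2b)T-K\min_i\pi_i$, which is below $aT$ for large $K$.

Concatenating windows gives $\beta^K\le a$, since the two end pieces contribute a bounded amount. Thus $\gamma\le\beta$, and Lemma 2 gives equality.

*Part 2.* Take $j,A,E$ from Definition 4. The measure $U_j=\sum_iU_{ji}$ is locally finite. Approximation on bounded intervals and a smooth partition of unity give a smooth $\chi:[0,\infty)\to[0,1]$ with $\int|\chi-1_E|\,dU_j<\infty$. Hence
$$\sum_k|\chi(\tau_k)-1_A(r_k)|<\infty\qquad\mathbb P_j\text{-a.s.}\tag{20}$$
Put $\pi(A)=\sum_{i\in A}\pi_i$ and
$$\lambda_i(t)=-1-C\big(1_A(i)-\pi(A)\big)\dot\chi(t).$$
These rates have the two stated properties. Integrating over the sojourns and using (20), we get
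$$\begin{aligned}Y_0(t)&=-t+C\sum_{k<N(t)}1_A(r_k)\big(\chi(\tau_k)-\chi(\tau_{k+1})\big)+O(1)\\&=-t+C\,\#\{k<N(t):r_k\in A,\ r_{k+1}\notin A\}+O(1),\end{aligned}$$
where the remainders are a.s. bounded in $t$. By Lemma 1,
$$\frac{Y_0(t)}t\to-1+C\sum_{i\in A,\ l\notin A}\frac{\pi_ip_{il}}{m_i}\quad\text{a.s.}$$
The sum is positive by irreducibility, so the limit is positive for large $C$. ∎

### E. Almost sure stability without the MUSF condition

Theorem 1 shows that the MUSF condition cannot be dropped from a uniform guarantee. For a fixed initial time it can. Define the nondecreasing function
$$w(t)=1+\max_i\ \sup\Big\{\Big|\int_{t_0+v}^{t_0+u}\lambda_i\Big|:\ 0\le v\le u\le t,\ u-v\le1\Big\}.$$

**Theorem 3.** Let the signal be nonresonant, let the rates be locally integrable, and fix $t_0$. For every initial mode,
$$Y_{t_0}(t)=\int_{t_0}^{t_0+t}\bar\lambda+o\big(t\,w(t)\big)\quad\text{a.s.}\tag{21}$$
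Put $\ell=\limsup_{t\to\infty}(t\,w(t))^{-1}\int_{t_0}^{t_0+t}\bar\lambda$. If $\ell<0$ and Assumption 1 holds, then for each $0<a<-\ell$ there is an a.s. finite $M$ such that
$$\alpha_1(|x(t_0+t)|)\le e^{M-a\,t\,w(t)}\alpha_2(|\phi|)\quad\text{for all }t\ge0\text{ and all }\phi.$$
If $\ell>0$, every nonzero solution of (9) is a.s. unbounded.

*Proof.* The last two assertions follow from (10) and (21). The jump part of $Y_{t_0}(t)$ is $\kappa t+o(t)$ by Lemma 1. It remains to prove $\Delta(0,t)=o(t\,w(t))$, where
$$\Delta(v,u)=\int_v^u\Big(\lambda_{r(y)}(t_0+y)-\sum_i\pi_i\lambda_i(t_0+y)\Big)dy.$$
Splitting at the switching instants gives
$$|\Delta(v,u)|\le2w(u)\big(1+u-v+N(u)-N(v)\big).\tag{22}$$
Fix $T>0$ and put
$$\Delta_q=\Delta(qT,(q+1)T),\qquad w_q=w((q+1)T),\qquad R_q=\min\{\theta_{qT}-qT,\,T\}.$$
Let $\mathcal G_q$ be the history up to $\theta_{qT}$, so that $\Delta_q$ is $\mathcal G_{q+1}$-measurable. Use (22) on $[qT,qT+R_q]$, and use the restart property and (19) on the rest of the block. This gives
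$$|\mathbb E_j[\Delta_q\mid\mathcal G_q]|\le w_q\big(4+2R_q+e(T)\big).\tag{23}$$

By (22) and Lemma 1, the martingale differences $d_q=(\Delta_q-\mathbb E_j[\Delta_q\mid\mathcal G_q])/w_q$ have bounded second moments. Hence $\sum_{q<n}d_q=o(n)$ a.s. Since $w_q$ is nondecreasing, summation by parts gives $\sum_{q<n}w_qd_q=o(n\,w(nT))$.

The intervals $[qT,qT+R_q)$ are disjoint, and each lies in one sojourn. So for every $L>0$,
$$\sum_{q<n}R_q\le nL+\sum_{k\le N(nT)}S(k)1_{\{S(k)>L\}}.$$
The last incomplete block contributes $o(t\,w(t))$, by (22) and the convergence of $N(t)/t$. Combining these estimates with (23) and Lemma 1, we obtain a.s.
$$\limsup_{t\to\infty}\frac{|\Delta(0,t)|}{t\,w(t)}\le\frac{4+2L+e(T)}T+2\sum_i\frac{\pi_i}{m_i}\mathbb E[S_i;S_i>L].$$
Let $T\to\infty$ and then $L\to\infty$, both through the integers. ∎

**Remark 3.** The rates built in Theorem 2(2) have bounded $w$ and violate (21). Nonresonance is therefore also necessary for (21) to hold for all rates.

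### F. Almost sure stability with Markov and renewal process switching

**Corollary 1.** Let $r$ be a finite irreducible Markov chain with generator $(q_{ij})$. The statements of Theorem 1 hold if and only if all $\lambda_i$ are MUSFs and
$$\sum_i\pi_i\Big(\lambda_i(t)+\sum_{j\ne i}q_{ij}\ln\mu_{ij}\Big)$$
is a USF.

**Corollary 2.** Let the sojourn times be positive and i.i.d., with an arbitrary law of finite mean $m$. Let the new modes be drawn independently of each other and of the sojourn times, with probabilities $p_i>0$. The statements of Theorem 1 hold if and only if all $\lambda_i$ are MUSFs and
$$\sum_ip_i\lambda_i(t)+\frac1m\sum_{i,j}p_ip_j\ln\mu_{ij}$$
is a USF.

*Proof of both corollaries.* These signals are nonresonant by cases 1 and 2 of Lemma 4, respectively. The displayed functions equal $\bar\lambda$, so Theorem 2 applies. ∎

## IV. Numerical examples

All quantities below are evaluated in closed form.

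**Example 1.** Take (8) with exponential sojourns of mean one and $V_i=x^2$. The smallest function allowed in (2) is $\varphi_i(u)=-u+\frac{2c}\pi|\sin\frac{\pi u}2|$. It gives
$$\Gamma=-1+\frac{4\coth1}{4+\pi^2}\,c.$$
Condition (3) thus holds only for $c$ below about $2.64$. Theorem 2 gives $\gamma=-1$ for every $c$, so the gap $\Gamma-\gamma$ is unbounded.

**Example 2.** Keep this signal, and take (9) with $\mu_{ij}=1$ and $\lambda_{1,2}(t)=-1\pm2\sin\ln(1+t)$. We have
$$\int_0^t\sin\ln(1+u)\,du=\frac{1+t}{\sqrt2}\sin\Big(\ln(1+t)-\frac\pi4\Big)+\frac12.$$
Hence $\limsup t^{-1}\int_0^t\lambda_i=\sqrt2-1>0$ for $i=1,2$, and both subsystems are unstable. Since $\bar\lambda\equiv-1$, the switched system is UASS with every rate $0<a<1$.

No choice of iMLFs satisfies (3) for this system. Without resets, (A.3) forces $\mu_{12}\mu_{21}\ge1$, so $\kappa\ge0$. Condition (3) would then give $\varphi_i(u)<0$ for some $i$ and some $u>0$. Iterating (2), all solutions of subsystem $i$ would tend to zero, which is false.

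**Example 3.** Let two modes alternate, with independent sojourns equal to $1$ or $\sqrt2$ with equal probability. This signal is nonlattice. However, $\tau_k=n_1+n_2\sqrt2$ determines $k=n_1+n_2$, and hence determines $r_k$. The signal is resonant, and Theorem 2(2) applies. Excluding lattice laws is therefore not enough to justify averaging.

**Example 4.** Example 1 of [1] uses the rates
$$\lambda_1=-2,\qquad\lambda_2=-3t^2+\cos t,\qquad\lambda_3=t\big(\cos t-\tfrac12\big),$$
with $p_{ij}>0$ for all $i\ne j$. The integral of $\lambda_3$ over $[2\pi n,2\pi n+1]$ tends to infinity, so $\lambda_3$ does not satisfy (2).

Theorem 3 covers these rates. If $F_{ij}=F_i$, the signal is nonresonant by Lemma 4, whatever the laws $F_i$ are. For $t_0=0$ we have $w(t)\sim3t^2$ and $\int_0^t\bar\lambda\sim-\pi_2t^3$. Every system satisfying Assumption 1 with these rates therefore obeys
$$\alpha_1(|x(t)|)\le e^{-\pi_2t^3+o(t^3)}\alpha_2(|\phi|)\quad\text{a.s.}$$

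## V. Conclusion

For finite irreducible semi-Markov signals with finite mean sojourn times, iMLF data guarantee uniform almost sure stability exactly when the rates are MUSFs and $\gamma<0$. The exponent $\gamma$ equals the Bohl exponent of the averaged rate for all such data exactly when the signal is nonresonant. For those signals, the criterion depends on the sojourn laws only through their means, and it can hold when every subsystem is unstable.

The necessity statements concern the class of systems that share the data. A particular system may be stable even though a chosen family of Lyapunov functions fails the test. For a fixed initial time, the borderline case $\ell=0$ of Theorem 3 is not decided here.
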